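# Conditioning on the Model Fit Repairs the Bayesian Lasso: Posterior Theory for the Conditional R2-D2 Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional R2-D2 prior of Zhang, Naughton, Bondell and Reich restricts a normal-gamma prior to the ellipsoid on which $R^2$ takes a given value. We ask what this restriction does to the shrinkage. It replaces the $\ell_1$ penalty of the normal-gamma prior by a penalty that vanishes exactly when a max-cut semidefinite relaxation is tight at the coefficient vector. For an orthogonal design the new penalty is identically zero. After a suitable scaling, the posterior then contracts at the near-minimax sparse rate for essentially any density of the local variances, including exponential and uniform ones. Neither a spike nor a heavy tail is needed. We also give a contraction rate that holds for every design when the gamma shape is small, and for block designs when the shape is fixed. Lower bounds show that a suppressor effect brings the $\ell_1$ penalty back. For a fixed shape in a block design, the best squared rate then slows from $(\log n)/n$ to $n^{-1/3+o(1)}$.

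## 1 Introduction

We work with the Gaussian regression model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix and only $q$ of the true coefficients are nonzero. Under standard design conditions the minimax squared error is of order $q\log(p/q)/n$ (Raskutti et al., 2011). Spike-and-slab priors attain the near-minimax rate $q(\log p)/n$ (Castillo et al., 2015). Continuous priors do so when they combine strong concentration at zero with sufficiently heavy tails (van der Pas et al., 2016; Song and Liang, 2017).

The Bayesian lasso of Park and Casella (2008) is the standard example of a prior that fails. Even for an orthogonal design, a scale small enough to remove the noise also removes the signals (Castillo et al., 2015, Section 3). A hyperprior on the scale does not cure this, even when there is a single signal (Bhattacharya et al., 2016, Theorem 4.2).

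Zhang et al. (2022) built two shrinkage priors from a Beta prior on $R^2$. Their contraction theory concerns the marginal version, and later theory also concerns priors that decompose a total variance (Aguilar et al., 2025, 2026). Their conditional version is of a different kind. It takes the normal-gamma prior of Griffin and Brown (2010) and conditions it, given the local variances, on the value of $R^2$. This creates an intractable normalizing constant, which they treat as a computational obstacle. To our knowledge, no posterior theory exists for this prior.

We show that the normalizing constant can cancel the exponential tails completely. When it does, the conditioned Bayesian lasso is near-minimax. In an orthogonal design, so is a conditioned normal prior whose variances are uniform on a short interval. Whether the cancellation occurs depends on the signs and sizes of the coefficients relative to the correlations, and we determine exactly when it does.

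Section 2 defines the prior and describes the mechanism. Section 3 identifies its effective penalty. Section 4 gives upper and lower bounds for the posterior, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2 Motivation

Let $\Sigma=X^TX/n$ have unit diagonal. Write $Q(\beta)=\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$ and $\mathcal E=\{u:Q(u)=1\}$. The conditional R2-D2 prior is
$$\beta=\sigma\sqrt\theta\,u,\qquad \theta=\frac{R^2}{1-R^2},\qquad R^2\sim\text{Beta}(a,b),\qquad\sigma^2\sim\text{IG}(a_1,b_1),$$
$$\pi(u\mid\Lambda)=\frac{\exp(-u^T\Lambda^{-1}u/2)}{C(\Lambda)}\ \text{ on }\mathcal E,\qquad \Lambda=\text{diag}(\lambda_j),\qquad\lambda_j\overset{iid}\sim\text{Ga}(\nu,\mu).\tag{2}$$
Here $\mu$ is a rate, $a,b,a_1,b_1$ are fixed, and $R^2$, $\sigma^2$ and $(u,\Lambda)$ are independent. The density is relative to the measure $\omega$ on $\mathcal E$ defined by $dw=r^{p-1}dr\,\omega(du)$ for $w=ru$. This is the Bingham model of Zhang et al. (2022, Section 5.2), including the case of singular $\Sigma$. Without the restriction to $\mathcal E$, the choice $\nu=1$ gives the Bayesian lasso with penalty $\sqrt{2\mu}\,\|u\|_1$.

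Let $\rho=\rho_1\ge\dots\ge\rho_p$ be the eigenvalues of $\Lambda^{1/2}\Sigma\Lambda^{1/2}$, and put
$$A=\Lambda^{-1}-\Sigma/\rho .$$
Since $Q$ is constant on $\mathcal E$, we have $\pi(u\mid\Lambda)\propto\exp(-u^TAu/2)$. The matrix $A$ is positive semidefinite and singular. Thus one direction is never penalized, however small the $\lambda_j$ are.

Informally, when $\mu$ is large the constraint is met by condensation onto that direction, as in the spherical model of Berlin and Kac (1952). If $\Sigma=I$, then $u$ lies near the axis with the largest $\lambda_j$. It has $q$ sizable entries when the $q$ largest variances are nearly tied. For $\mu$ polynomial in $n$, such a tie has probability $n^{-O(q)}$, which is the weight that a spike-and-slab prior gives to a model of size $q$.

## 3 Properties of the Conditional Prior

### 3.1 The effective penalty

Define
$$J(\beta)=\inf_\Lambda\{\operatorname{tr}\Lambda\cdot\beta^TA\beta\}^{1/2},$$
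where the infimum is over positive diagonal matrices. Optimizing the scale of $\Lambda$ gives
$$\sqrt{2\mu}\,J(\beta)=\inf_\Lambda\{\mu\operatorname{tr}\Lambda+\beta^TA\beta/2\}.\tag{3}$$
With $\Lambda^{-1}$ in place of $A$, the right side would be $\sqrt{2\mu}\,\|\beta\|_1$. Define also
$$G(\beta)=\max_\Omega\sum_{j,k}\beta_j\beta_k\Sigma_{jk}\Omega_{jk}-Q(\beta),$$
where $\Omega$ ranges over correlation matrices. This maximum is the semidefinite relaxation of the max-cut problem of making $Q(\beta)$ as large as possible by changing signs (Delorme and Poljak, 1993; Goemans and Williamson, 1995). We call $\beta$ *tight* if $G(\beta)=0$.

**Proposition 1.** *Let $\beta$ have support $S$ of size $q\ge1$.*

*(i) $G(\beta)\le J(\beta)^2\le qG(\beta)$ and $J(\beta)\le\|\beta\|_1$.*

*(ii) $\beta$ is tight if and only if $\operatorname{diag}\{(\Sigma\beta)_j/\beta_j:j\in S\}\succeq\Sigma_{SS}$.*

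*(iii) $\beta$ is tight if $\beta_j\beta_k\Sigma_{jk}\ge0$ for all $j,k$. If $S=\{1,2\}$, then $G(\beta)=4\max(-\beta_1\beta_2\Sigma_{12},0)$.*

In an orthogonal design every vector is tight. In general, $(\Sigma\beta)_j$ is the slope of the simple regression of $X\beta$ on column $j$. By (ii), tightness fails whenever a coefficient is larger in size than this marginal slope or has the opposite sign. These are the suppressor effects of regression analysis (Conger, 1974).

### 3.2 Tail behavior

**Theorem 1.** *Fix $p$, $\nu$ and a nonsingular $\Sigma$. There is a constant $C$ such that, for all large $\mu$, all $y\ge0$ and all $u^*\in\mathcal E$,*
$$\Pi\{\sqrt{2\mu}\,J(u)\ge y\}\le C(2+y)^Ce^{-y},\qquad \Pi\{Q(u-u^*)\le21/\mu\}\ge\mu^{-C}e^{-\sqrt{2\mu}J(u^*)}.$$

Hence $\sqrt{2\mu}\,J$ is the penalty of the prior, with the exact constant. A tight direction costs only a power of $\mu$. The order of the operations matters: integrating out $\Lambda$ first and then restricting to $\mathcal E$ would leave the penalty $\sqrt{2\mu}\,\|u\|_1$ in place.

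## 4 Consistency and Contraction of the Posterior

The data follow (1) with a fixed, unknown $\sigma_0$ and with $\beta^0=\sigma_0\sqrt{\theta_0}\,u^0$. The direction $u^0\in\mathcal E$ has support $S$ of size $q\geq1$. Everything except $a,b,a_1,b_1,\sigma_0$ may vary with $n$. Put $N=\max(n,p)$. Limits of posterior probabilities are in probability under the true model.

### 4.1 Upper bounds

For a fixed $K\ge2$ we use the following conditions.

- **(A1)** The columns of $X$ fall into $m$ mutually orthogonal blocks of size at most $d$. Either $d\le K$ or $\nu d\le N^{-1/K}$.
- **(A2)** $N^{-K}\le\nu\le K$ and $N^{-K}\le\mu\le N^K$.
- **(A3)** $0\le\theta_0\le N^K$.

Every design satisfies (A1) with $m=1$, provided $\nu p\le N^{-1/K}$. When the blocks have bounded size, $\nu$ may be fixed.

**Theorem 2.** *Assume (A1)–(A3), fix $\eta>0$, and suppose that*
$$\epsilon_n^2=\frac{q\log N}{n}+\frac{\sqrt\mu\,J(u^0)}{n}+N^\eta\,\frac{(m-1)(1+\theta_0)}{\mu}\to0.\tag{4}$$
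*Then, for a constant $M$ that does not depend on $X$ or $\beta^0$,*
$$\Pi(\|\beta-\beta^0\|_\Sigma>M\sigma_0\epsilon_n\mid Y)\to0.$$
*The same rate holds for $\|\beta-\beta^0\|_2$ if the principal submatrices of $\Sigma$ of order at most $\bar p_n$ have eigenvalues bounded away from zero, where $\bar p_n\log N/(n\epsilon_n^2)\to\infty$.*

The second term of (4) is the bias caused by the penalty. The third is the spread of the null blocks. For a tight $u^0$ there is no trade-off between them, and any sufficiently large polynomial $\mu$ gives the near-minimax rate. For an orthogonal design, even the gamma law is irrelevant.

**Theorem 3.** *Let $\Sigma=I$, and in (2) take $\lambda_j=g_j/\mu$, where the $g_j$ are independent with any fixed density $f$ on $(0,\infty)$ such that $x(1+x)f(x)$ is bounded. Assume (A3) and $N^{-K}\le\mu\le N^K$. Then the conclusion of Theorem 2 holds with $m=p$ and $J=0$.*

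*In particular, let $\theta_0\le n^k$ for some $k\ge0$, and take $\mu=n^{k+3}$. The posterior then contracts at the squared rate $q(\log n)/n$ around every $q$-sparse vector, whenever this rate tends to zero.*

The prior does not use $q$. For $p\asymp n$ and $q\le n^{1-c}$, the rate is of minimax order. The exponential density gives the conditioned Bayesian lasso. The uniform density on $[1,1.01]$ is also allowed, although exactly equal variances would make $u$ uniform on the sphere. The negative results in Section 1 do not apply, because the conditioned prior is not a global-local mixture of independent normals.

### 4.2 Lower bounds

The next result does not need (A1)–(A3).

**Theorem 4.** *There are constants $C,c>0$ for which the following hold.*

*(i) Suppose $G(u^0)>0$, and put $\gamma=G(u^0)/\{2+2G(u^0)\}$. For every design, if $\sqrt{\mu\gamma}\,\|u^0\|_1\ge C(n\theta_0+\nu q+\log N)$, then*
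$$\Pi(u_j/u^0_j\ge1-\gamma\text{ for all }j\in S\mid Y)\to0.$$

*(ii) If $\Sigma\succeq I/K$, $\nu\ge1/K$, $\theta_0>0$ and $n\theta_0+\log N\le cp$, then*
$$\Pi\{\|\beta-\beta^0\|_\Sigma^2\le c\,\sigma_0^2\theta_0\,p/(p+\mu)\mid Y\}\to0.$$

By (i), a direction that is not tight again pays an $\ell_1$ penalty, and a large $\mu$ prevents its recovery. By (ii), a fixed shape requires a large $\mu$. Together they limit the rate.

**Corollary 1.** *Let $p\asymp n$ and $\Sigma\succeq I/K$, and fix $\nu$. Suppose that either*

*(a) $q\le K$, $\min_{j\in S}|u_j^0|\ge1/K$ and $G(u^0)\ge1/K$; or*

*(b) $\Sigma=(1-r_0)I+r_0\mathbf 1\mathbf 1^T$ for a fixed $r_0\in(0,1)$, and $u^0=(1,0,\dots,0)^T$.*

*Then, for every sequence $\mu$, there is a sequence $\theta_0\le1$ such that*
$$\Pi(\|\beta-\beta^0\|^2_\Sigma\le cn^{-1/3}\mid Y)\to0.$$
*In case (a), if the design has orthogonal blocks of bounded size, then $\mu=n^{4/3}$ attains the squared rate $n^{-1/3+\eta}$ for all $\theta_0\le1$ and every $\eta>0$.*

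The vector in case (b) is tight, so the block condition cannot simply be dropped when $\nu$ is fixed. Table 1 collects the results.

**Table 1.** Squared contraction rates for $R^2\le1/2$ and $q\log N=o(n)$, with hyperparameters satisfying (A2).

| Design | Local variances | Direction $u^0$ | Result |
|---|---|---|---|
| Orthogonal | $f$ as in Theorem 3, $\mu=n^3$ | any | $q(\log n)/n$ |
| Bounded blocks | fixed $\nu$, $\mu=N^3$ | tight | $q(\log N)/n$ |
| Bounded blocks | fixed $\nu$, best $\mu$ | as in Corollary 1(a) | $n^{-1/3+o(1)}$, sharp |
| Any | $\nu p\le N^{-1/K}$, $\mu\le1$ | $\Vert u^0\Vert_1\le q\log N$ | $q(\log N)/n$ |
| Any | $\nu p\le N^{-1/K}$, $\mu=N^3$ | tight | $q(\log N)/n$ |
| Any | $\nu\le K$, $\mu=N^3$ | $G(u^0)\ge1/K$ | $u^0$ not recovered |

### 4.3 Choice of hyperparameters

For a general design, a safe choice is $\nu=p^{-1}N^{-1/K}$ and $\mu=1$. Under a sparse eigenvalue condition we have $J(u^0)\le\|u^0\|_1=O(\sqrt q)$, so Theorem 2 gives the near-minimax rate at every sparse vector satisfying (A3). This is the conditional counterpart of Theorem 7 of Zhang et al. (2022).

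With a fixed shape, it is tempting to take $\mu=\nu p$, so that $Q$ has mean one before conditioning. In a well-conditioned design with $p\asymp n$, Theorem 4(ii) shows that this choice is inconsistent. The repair requires the constraint to be a rare event under the unconditioned prior.

## 5 Discussion

Shrinkage priors are usually compared through the behavior of one coordinate at the origin and in the tails. After conditioning on $R^2$, these features of the starting prior need not matter. Sparsity can come entirely from the rarity of near-ties among the leading eigenvalues of $\Lambda\Sigma$. The cost is a prior bias against suppressor effects.

Several questions remain. We keep $a$ fixed, and our upper bounds for general designs do not cover the default of Zhang et al. (2022), which tunes $\nu$ to a guessed sparsity level. We do not know whether the fixed-shape result extends to banded designs. We also make no claims about finite-sample performance or about the mixing of samplers when $\mu$ is large.

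## Appendix: Technical Details

Write $L=\log N$, with $N$ large. The constants $C,c$ may change from line to line and depend only on the fixed quantities. The symbols $Z,Z_i$ denote independent standard normals, with density $\phi$ and distribution function $\Phi$.

The nonzero $\rho_i$ are the nonzero eigenvalues of $\sum_j\lambda_jX_jX_j^T/n$, where $X_j$ is column $j$. Hence $\max_j\lambda_j\le\rho\le\operatorname{tr}\Lambda$, and raising one $\lambda_j$ by $h$ raises $\rho$ by an amount in $[0,h]$. Under (A1) and (A2), $\nu d\le K^2$.

### Proof of Proposition 1

Sending $\lambda_j$ to zero for $j\notin S$ lowers both $\operatorname{tr}\Lambda$ and $\beta^TA\beta=\beta^T\Lambda^{-1}\beta-Q(\beta)/\rho$. So the infimum defining $J$ may be computed on $S$. By scale invariance we may also take $\rho=1$. With $\Delta=\Lambda_S^{-1}$,
$$J(\beta)^2=\inf\ \operatorname{tr}(\Delta^{-1})\,\beta_S^T(\Delta-\Sigma_{SS})\beta_S,\tag{5}$$
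over diagonal $\Delta$ for which $\Delta-\Sigma_{SS}$ is positive semidefinite and singular. For these matrices, $1\le\operatorname{tr}(\Delta^{-1})\le q$.

By semidefinite duality, the maximum of $\operatorname{tr}(W\Omega)$ over correlation matrices $\Omega$ equals the minimum trace of a diagonal matrix that dominates $W$. Both extrema are attained. Taking $W_{jk}=\beta_j\beta_k\Sigma_{jk}$ on $S$ gives
$$G(\beta)=\min\{\beta_S^T(\Delta-\Sigma_{SS})\beta_S:\ \Delta\text{ diagonal},\ \Delta\succeq\Sigma_{SS}\}.\tag{6}$$
At a minimizer $\Delta-\Sigma_{SS}$ is singular, since otherwise $\Delta$ could be reduced. Comparing (5) with (6) proves the first claim of (i). The choice $\lambda_j=|\beta_j|$ proves the second.

The minimum in (6) is zero exactly when some feasible $\Delta$ satisfies $\Delta\beta_S=\Sigma_{SS}\beta_S$, which is (ii). Part (iii) follows from $|\Omega_{jk}|\le1$. ∎

### Proof of Theorem 1

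We first prove three lemmas that are used throughout. The first adapts the angular Gaussian envelope of Kent et al. (2013), whose polynomial efficiency was proved by Power (2026). We need a version that also controls the radius.

Given $\Lambda$ and $s>0$, let $w\sim N\{0,(A+s\Sigma)^{-1}\}$, with density $\varphi_s$. Diagonalizing $\Lambda^{1/2}\Sigma\Lambda^{1/2}$ gives
$$Q(w)=\sum_i\tau_iZ_i^2,\qquad\tau_i=\frac{\rho_i}{1-\rho_i/\rho+s\rho_i}\le\tau_1=\frac1s.\tag{7}$$

**Lemma 1.** *There is $s=s(\Lambda)\in[2/5,2p]$ such that, for all Borel $F\subset\mathcal E$ and $0<h\le1$,*
$$\Pi(u\in F\mid\Lambda)\le(4p/h)\Pr(w\in[1-h,1]\cdot F\mid\Lambda).$$

*Proof.* Put $\psi_s=\int_{\mathcal E}\varphi_s\,d\omega$. For every $s$ we have $\Pi(u\in F\mid\Lambda)=\psi_s^{-1}\int_F\varphi_s\,d\omega$. Since $\varphi_s(ru)$ decreases in $r$,
$$\Pr(w\in[1-h,1]\cdot F)\ge\frac{1-(1-h)^p}{p}\int_F\varphi_s\,d\omega\ge\frac hp\int_F\varphi_s\,d\omega.\tag{8}$$
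In particular, $\psi_s\le p$ for every $s$.

The probability $\Pr\{Q(w)\le1\}$ is continuous and increasing in $s$. At $s=2/5$ it is at most $\Pr(Z^2\le2/5)<1/2$. At $s=2p$ it is at least $1/2$, by Markov's inequality. Choose $s$ so that it equals $1/2$.

The Gaussian isoperimetric inequality (Borell, 1975) states that an $\ell$-Lipschitz function of a standard normal vector exceeds its median by at most $x$ with probability at least $\Phi(x/\ell)$. By (7), $\|w\|_\Sigma$ is such a function with $\ell=s^{-1/2}$. Therefore
$$\Phi(x\sqrt s)-\tfrac12\le\Pr(1<\|w\|_\Sigma\le1+x)\le\psi_s\{(1+x)^p-1\}/p.$$
Letting $x\to0$ gives $\psi_s\ge\sqrt{s/(2\pi)}>1/4$. Now apply (8). ∎

Except in the next proof, $w$ always refers to this choice of $s$.

**Lemma 2.** *Let $0<\delta\le1/4$ and $1\le q\le p$, and suppose that $\sum_{i>q}\rho_i/(1-\rho_i/\rho)\le\delta/4$. Then, for every $u^*\in\mathcal E$,*
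$$\Pi\{Q(u-u^*)\le21\delta\mid\Lambda\}\ge\frac{c\delta}{p}\Big(\frac{\delta}{8q}\Big)^{q/2}\exp(-u^{*T}Au^*/2).$$

*Proof.* Take $s=1$. Write $w=Z_1e+w'$, where $Ae=0$, $Q(e)=1$, $e^T\Sigma w'=0$, and $w'$ is independent of $Z_1$. Similarly write $u^*=x^*e+u'$, with the sign of $e$ chosen so that $x^*\ge0$.

Parametrize half of $\mathcal E$ by $u=xe+w'$, where $x=\{1-Q(w')\}^{1/2}$. In the coordinates $(Z_1,w')$, the measure $\omega$ is $dw'/x$. Since $\psi_1\le p$ and $x\le1$,
$$\Pi(u\in F\mid\Lambda)\ge p^{-1}\phi(1)\Pr\{Q(w')<1,\ xe+w'\in F\}.$$

Let $\mathcal K=\{\zeta:e^T\Sigma\zeta=0,\ Q(\zeta)\le\delta,\ |u'^T\Sigma\zeta|\le\delta\}$. If $w'\in(1-4\delta)u'+\mathcal K$, then
$$Q(w')\le1-\delta,\qquad(x-x^*)^2\le|Q(w')-Q(u')|\le11\delta,\qquad Q(w'-u')\le10\delta.$$
Hence $Q(u-u^*)\le21\delta$. As $\mathcal K$ is symmetric, a shift of the Gaussian density and Jensen's inequality give
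$$\Pr\{w'\in(1-4\delta)u'+\mathcal K\}\ge\exp\{-u'^T(A+\Sigma)u'/2\}\Pr(w'\in\mathcal K).$$
Here $u'^T(A+\Sigma)u'\le u^{*T}Au^*+1$.

Under a centered Gaussian law, a symmetric convex set and a symmetric slab are nonnegatively correlated (Khatri, 1967; Šidák, 1967). The slab in $\mathcal K$ has probability at least $\delta/2$, because $u'^T\Sigma w'$ has variance at most one. By (7) and Markov's inequality,
$$\Pr\{Q(w')\le\delta\}\ge\Pr\{Z^2\le\delta/(2q)\}^q\,\Pr\Big(\sum_{i>q}\tau_iZ_i^2\le\delta/2\Big)\ge\tfrac12\{\delta/(8q)\}^{q/2}.\qquad∎$$

**Lemma 3.** *Let $N\ge p$ be any large number for which (A1) and (A2) hold. Let $u^*\in\mathcal E$ have $q$ nonzero entries and satisfy $\sqrt\mu J(u^*)\le N$. If $N^{-K-1}+32K^2(m-1)/\mu\le\delta\le1/4$, then*
$$\Pi\{Q(u-u^*)\le21\delta\}\ge\exp\{-\sqrt{2\mu}\,J(u^*)-CqL\}.$$

*Proof.* Let $S$ be the support of $u^*$, and let $B$ be the union of the blocks that meet $S$. By (5), choose $\Delta$ such that $g=u_S^{*T}\Delta u_S^*-1$ satisfies $g\operatorname{tr}\Delta^{-1}\le J(u^*)^2+1/\mu$. Put
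$$\rho^*=\{g/(2\mu\operatorname{tr}\Delta^{-1})\}^{1/2}+8L/\mu,\qquad\Lambda^*=\rho^*\Delta^{-1}.$$
Then
$$\mu\operatorname{tr}\Lambda^*+g/(2\rho^*)\le\sqrt{2\mu}\,J(u^*)+10qL.\tag{9}$$
With $h=N^{-2K-3}$, consider three independent events.

1. For $j\in S$, $\lambda_j-\lambda_j^*\in[h,2h]$. Each $\mu\lambda_j$ is then confined to an interval of length at least $N^{-C}$ inside $[N^{-C},N^2]$. The probability is at least $\exp(-\mu\operatorname{tr}\Lambda^*-CqL)$.
2. For $j\in B\setminus S$, $\lambda_j\le2h$. We have $\Pr(\mu\lambda_j\le x)\ge x^\nu e^{-x}/\Gamma(1+\nu)$, $\Gamma(1+\nu)\le e^{C\nu}$ and $\nu|B|\le K^2q$. So the probability is at least $e^{-CqL}$.
3. Every block of $\Lambda$ outside $B$ has trace at most $4L/\mu$, and these traces sum to at most $4K^2(m-1)/\mu$. By the Chernoff and Markov inequalities, the probability is at least $1/2$.

On the intersection, $\rho^*\le\rho\le\rho^*+2ph$. Therefore
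$$u^{*T}Au^*\le(1+g)/\rho^*-1/(\rho^*+2ph)\le g/\rho^*+1.$$
The matrix $\sum_{j\notin S}\lambda_jX_jX_j^T/n$ has norm at most $\max(2ph,4L/\mu)\le\rho/2$. Its trace is at most $2ph+4K^2(m-1)/\mu\le\delta/8$. The terms with $j\in S$ form a matrix of rank at most $q$. By Weyl's inequality, $\rho_{q+1}\le\rho/2$ and $\sum_{i>q}\rho_i\le\delta/8$. Lemma 2 therefore applies, and (9) finishes the proof. ∎

The second claim of Theorem 1 is Lemma 3 with $m=1$, $N=\mu$, $\delta=1/\mu$ and $K=\max(2,p,\nu)$.

For the first claim, (3) gives
$$\sqrt{2\mu}\,J(w)\le\mu\operatorname{tr}\Lambda+w^T(A+s\Sigma)w/2 .$$
The right side has the $\text{Ga}(k,1)$ law with $k=p\nu+p/2$, so it exceeds $x$ with probability at most $h^{-k}e^{-(1-h)x}$. Since $J$ is homogeneous of degree one, Lemma 1 gives
$$\Pi\{\sqrt{2\mu}\,J(u)\ge y\}\le4p\,h^{-k-1}e^{-(1-h)^2y}.$$
Take $h=1/(2+y)$. ∎

### Proof of Theorem 2

The main step is to show that the prior concentrates on nearly sparse directions. Put $\tilde Q(u)=Q(u)+\|u\|_2^2$. Let $u_H$ be $u$ with its entries outside $H$ set to zero.

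**Lemma 4.** *Assume (A1) and (A2). Let $L\le t\le N$, $N^{-K-2}\le v\le1$ and $(m-1)/(\mu v)\le tN^{-\eta}$. For every $D>0$ there is a constant $C_D$ such that, with prior probability at least $1-e^{-Dt}$, some set $H$ satisfies*
$$|H|\le C_Dt/L,\qquad\tilde Q(u_{H^c})\le C_Dtv.\tag{10}$$

*Proof.* Apply Lemma 1 with $h=1/2$. Since $t\ge L$ and $D$ is arbitrary, it suffices to prove the claim for $w$.

*Step 1: near-ties are rare.* This is an estimate of the type introduced by Wegner (1981). Let $\Lambda_i$ be block $i$ of $\Lambda$, and let $T_i$ be its trace. Let $\bar\rho_i$ be the largest eigenvalue of that block of $\Lambda^{1/2}\Sigma\Lambda^{1/2}$. Then $\bar\rho_i/T_i$ is a function of $\Lambda_i/T_i$, and so is independent of $T_i$. The variable $T_i$ is gamma with shape at most $K^2$, so its density at $z$ is at most $C/(\mu z^2)$.

For fixed $x>0$, put $V_i(x)=T_i/(1-\bar\rho_i/x)$ if $\bar\rho_i<x$, and $V_i(x)=0$ otherwise. Condition on $z_0=xT_i/\bar\rho_i$. If $V_i(x)>y$, then either $T_i>y/2$, or
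$$\max(z_0/2,\ z_0-z_0^2/y)<T_i<z_0.$$
Both events have probability at most $C/(\mu y)$. Hence, uniformly in $x$,
$$\Pr\{V_i(x)>y\}\le\frac{C}{\mu y},\qquad \mathrm E\min\{V_i(x),y\}\le\frac{CL}{\mu}.\tag{11}$$
The second bound follows by integration and holds for $\mu y\le N^{K+3}$.

*Step 2: few blocks are resonant.* Almost surely, $\rho=\bar\rho_{i_0}$ for exactly one $i_0$. Call block $i$ *resonant* if $i=i_0$ or $V_i(\rho)>v$. Take a union bound over $i_0$ and condition on $\Lambda_{i_0}$. The variables $V_i(\bar\rho_{i_0})$, $i\ne i_0$, are then independent. For $k=\lceil C_1t/L\rceil$ with $C_1\ge1$, the probability of more than $k$ resonant blocks is at most
$$m\Big\{\frac{C(m-1)}{\mu vk}\Big\}^k\le N(CLN^{-\eta})^k\le Ne^{-\eta C_1t/2}.$$
This is at most $e^{-Dt}$ when $C_1$ is large.

*Step 3: the other blocks are small.* Given $\Lambda$, the blocks $w_i$ of $w$ are independent. On a nonresonant block, $A\succeq(1-\bar\rho_i/\rho)\Lambda^{-1}$. Hence $\mathrm E\{\tilde Q(w_i)\mid\Lambda\}\le2V_i(\rho)\le2v$.

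A nonnegative Gaussian quadratic form $U$ with mean at most $1/4$ satisfies $\mathrm Ee^U\le e^{2\mathrm EU}$. So
$$\mathrm E\{e^{\tilde Q(w_i)/(8v)}\mid\Lambda\}\le e^{V_i(\rho)/(2v)}\le1+V_i(\rho)/v.$$
Sum over $i_0$ as in Step 2 and use (11):
$$\mathrm E\exp\Big\{\sum_{i\text{ nonresonant}}\frac{\tilde Q(w_i)}{8v}\Big\}\le m\Big(1+\frac{CL}{\mu v}\Big)^{m-1}\le Ne^t.$$
Thus these blocks contribute at most $8(D+2)tv$ to $\tilde Q(w)$, outside an event of probability $e^{-Dt}$. If $d\le K$, let $H$ be the union of the resonant blocks, and the proof is complete.

*Step 4: the case $\nu d\le N^{-1/K}$.* Let $H$ consist of the indices in resonant blocks with $\lambda_j>N^{-2K-9}\lambda_{\max}$, where $\lambda_{\max}=\max_j\lambda_j$. The density of $\log\lambda_j$ is at most $C\nu$. So, for every $x$,
$$\Pr(N^{-2K-9}x<\lambda_j\le x)\le C\nu L.$$
Take a union bound over the maximizing index, over $k$ blocks, and over $\ell\ge k$ further indices in those blocks. The probability that at most $k$ blocks are resonant and $|H|>\ell$ is at most
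$$p\,m^k\binom{kd}{\ell}(C\nu L)^\ell\le N^{k+1}(CLN^{-1/K})^\ell.$$
This is at most $e^{-Dt}$ when $\ell$ is a large multiple of $k$.

Let $H'$ be the set of remaining indices in resonant blocks. We have
$$\Lambda^{-1}=A+\Sigma/\rho\preceq\max\{1,1/(s\rho)\}(A+s\Sigma).$$
Since $\rho\ge\lambda_{\max}$ and $s\ge2/5$, it follows that $\operatorname{var}(w_j\mid\Lambda)\le N^{-2K-9}\max(\lambda_{\max},5/2)$ for $j\in H'$.

Outside an event of probability $4Ne^{-N^2/2}$, we have $\lambda_{\max}\le N^{K+2}$ and $w_j^2\le N^2\operatorname{var}(w_j\mid\Lambda)$ for all $j$. Then $\tilde Q(w_{H'})\le2\|w_{H'}\|_1^2\le2N^{-K-3}\le v$. ∎

The rest of the proof is the testing argument of Ghosal et al. (2000). Let $\mathcal L$ be the likelihood ratio of $(\beta,\sigma)$ to the truth, and put $\xi=X(\beta-\beta^0)$.

**Lemma 5.** *Let $t\to\infty$. Suppose that $\|\xi\|_2^2\le\sigma_0^2t$ and $1\le\sigma/\sigma_0\le1+1/n$ on a set $\mathcal B$. Then $\int\mathcal L\,d\Pi\ge\Pi(\mathcal B)e^{-t}$ with probability tending to one. Consequently, any event of prior probability $o\{\Pi(\mathcal B)e^{-t}\}$ has posterior probability tending to zero.*

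*Proof.* On $\mathcal B$ we have $\log\mathcal L\ge-1-t/2+\varepsilon^T\xi/\sigma_0^2$. Averaged over the prior restricted to $\mathcal B$, the last term is centered normal with variance at most $t$. Jensen's inequality gives the first claim. The second follows from $\mathrm E\mathcal L=1$ and Markov's inequality. ∎

Put
$$t=n\epsilon_n^2,\qquad v=\{n(1+\theta_0)\}^{-1},\qquad\delta=N^{-K-1}+32K^2(m-1)/\mu.$$
Then $qL\le t=o(n)$, $\delta\to0$ and $n\theta_0\delta\le Ct$. Let $\mathcal B$ be the set where
$$Q(u-u^0)\le21\delta,\qquad1\le\sqrt n(\sqrt\theta-\sqrt{\theta_0})\le2,\qquad1\le\sigma/\sigma_0\le1+N^{-K-1}.$$
On this set $\|\xi\|_2^2\le C\sigma_0^2t$. The conditions on $\theta$ and $\sigma$ have prior probability at least $N^{-C}$, so $\Pi(\mathcal B)\ge e^{-Ct}$ by Lemma 3. By Lemma 5, $\int\mathcal L\,d\Pi\ge e^{-C_0t}$ with probability tending to one. Apply Lemma 4 with $D=C_0+1$. The posterior probability that (10) fails then tends to zero.

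Let $P_H$ project onto the span of $X\beta^0$ and the columns in $H$. Consider the test that rejects when
$$\|Y-X\beta^0\|_2^2>2n\sigma_0^2\quad\text{or}\quad\max_{|H|\le C_Dt/L}\|P_H(Y-X\beta^0)\|_2>C_2\sigma_0\sqrt t.$$
There are at most $e^{2C_Dt}$ sets $H$. By chi-square tail bounds, the level of the test tends to zero when $C_2$ is large.

If $\sigma\ge2\sigma_0$, Anderson's inequality bounds the probability of acceptance by $\Pr(\chi_n^2\le n/2)\le e^{-n/16}\le e^{-Dt}$.

Now let $\sigma<2\sigma_0$ and $\|\xi\|_2>M\sigma_0\sqrt t$, and suppose that (10) holds. Since $tv\to0$,
$$\|\xi-P_H\xi\|_2\le\|X\beta_{H^c}\|_2\le\sqrt{C_Dtv}\,(\|\xi\|_2+\sigma_0\sqrt{n\theta_0})\le\|\xi\|_2/2+\sigma_0\sqrt{C_Dt}.$$
So $\|P_H\xi\|_2\ge(M/2-\sqrt{C_D})\sigma_0\sqrt t$. Acceptance requires the noise component along $P_H\xi$ to be at most $-(M/2-\sqrt{C_D}-C_2)\sigma_0\sqrt t$. This has probability at most $e^{-Dt}$ when $M$ is large.

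By Fubini's theorem, the integral of $\mathcal L$ over these alternatives, multiplied by the indicator of acceptance, has mean at most $e^{-Dt}$. Dividing by $e^{-C_0t}$ proves the first claim.

Finally, suppose that (10) holds and $\|\beta-\beta^0\|_\Sigma\le M\sigma_0\epsilon_n$. Then $\tilde Q(\beta_{H^c})\le C_DtvQ(\beta)\le C\sigma_0^2\epsilon_n^2$. The vector $\beta_H-\beta^0$ has at most $(C_D+1)t/L$ nonzero entries, and its $\Sigma$-norm is at most $C\sigma_0\epsilon_n$. The eigenvalue condition gives the Euclidean bound. ∎

### Proof of Theorem 3

Here $N=n$. Enlarge $K$ so that $x(1+x)f(x)\le K$. Steps 1–3 of Lemma 4 used only the density bound $C/(\mu z^2)$, which still holds. It remains to replace Lemma 3.

Choose $x_1<x_2<x_3$ with $\Pr(g_j>x_i)=(4-i)/(6n)$. The bound $x^2f(x)\le K$ gives $x_3\le6Kn$. The bound $xf(x)\le K$ gives $\log(x_2/x_1)\ge1/(6Kn)$, and so $1-x_1/x_2\ge1/(12Kn)$. Also $x_1$ is bounded away from zero. By the pigeonhole principle, some interval $\mathcal I\subset[x_2,x_3]$ of length at most $1/\mu$ has probability at least $N^{-C}$.

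Consider the event on which
$$g_j\in\mathcal I\ \ (j\in S),\qquad g_j\le x_1\ \ (j\notin S),\qquad\sum_{j\notin S}V_j(x_2/\mu)\le C_3(p-1)L/\mu.$$
The second requirement has probability at least $1/2$, and it forces $V_j(x_2/\mu)\le72K^2n^2/\mu$. By (11) and Markov's inequality, the last two requirements hold together with probability at least $1/4$ when $C_3$ is large. The whole event therefore has probability at least $e^{-CqL}$.

On this event, the $q$ largest eigenvalues are the $\lambda_j$ with $j\in S$, and $\rho\ge x_2/\mu$. Moreover,
$$u^{0T}Au^0\le\mu\Big(\frac1{\min_Sg_j}-\frac1{\max_Sg_j}\Big)\le x_1^{-2}\le C.$$
Lemma 2 applies with $\delta=N^{-K-1}+4C_3(p-1)L/\mu$, and gives $\Pi\{Q(u-u^0)\le21\delta\}\ge e^{-CqL}$. Since $L\le N^\eta$, we still have $\delta\to0$ and $n\theta_0\delta\le Ct$. The rest of the proof of Theorem 2 is unchanged. The last assertion follows by taking $\eta=1$. ∎

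### Proof of Theorem 4

We compare prior masses, as in Castillo (2008). Apply Lemma 5 to $\mathcal B=\{\theta\le1/n,\ 1\le\sigma/\sigma_0\le1+1/n\}$. This set has prior mass at least $N^{-C}$, and $\|\xi\|_2^2\le\sigma_0^2(8+2n\theta_0)$ on it. Hence, for some constant $C_4$,
$$\Pi(\mathcal A)\le e^{-C_4(n\theta_0+L)}\quad\Longrightarrow\quad\Pi(\mathcal A\mid Y)\to0.\tag{12}$$

(i) For $0<\gamma<1/2$, let $F_\gamma=\{u\in\mathcal E:u_j/u_j^0\ge1-\gamma\text{ for all }j\in S\}$. Put $g=\rho\,u^{0T}Au^0$, so that $\rho\,u^{0T}\Lambda^{-1}u^0=1+g$. Suppose that $\Lambda$ satisfies $g/(2+2g)\ge\gamma$. For $u\in F_\gamma$ we have $u^{0T}\Sigma u\le1$, and so
$$\rho\,u^{0T}Au\ge(1-\gamma)(1+g)-1\ge g/2.$$
Thus $w\in[1/2,1]\cdot F_\gamma$ forces $u^{0T}Aw\ge u^{0T}Au^0/4$.

The variable $u^{0T}Aw$ is centered normal with variance $u^{0T}A(A+s\Sigma)^{-1}Au^0\le u^{0T}Au^0$. Also
$$u^{0T}Au^0=\frac{g}{1+g}\,u^{0T}\Lambda^{-1}u^0\ge2\gamma\,u^{0T}\Lambda^{-1}u^0.$$
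Lemma 1 therefore gives
$$\Pi(u\in F_\gamma\mid\Lambda)\le8p\exp(-u^{0T}Au^0/32)\le8p\exp\Big\{-\sum_{j\in S}\frac{\gamma(u_j^0)^2}{16\lambda_j}\Big\}.$$
For $x>0$ we have $x/\lambda_j+\mu\lambda_j/2\ge\sqrt{2\mu x}$, and so $\mathrm Ee^{-x/\lambda_j}\le2^\nu e^{-\sqrt{2\mu x}}$. Consequently,
$$\Pi\{u\in F_\gamma,\ g/(2+2g)\ge\gamma\}\le8p\,2^{\nu q}\exp\{-\sqrt{\mu\gamma/8}\,\|u^0\|_1\}.\tag{13}$$
By (6), $g\ge G(u^0)$ for every $\Lambda$. So the restriction on $g$ is vacuous for the stated $\gamma$, and (12) gives the claim.

(ii) Put $Q_0(w)=Q(w)-(w^T\Sigma u^0)^2$. This is $Q$ composed with a $\Sigma$-orthogonal projection of corank one. Given $\Lambda$, it is a weighted sum of independent $\chi_1^2$ variables. By interlacing, its $i$th largest weight is at least
$$\tau_{i+1}\ge(1/\rho_{i+1}+2p)^{-1}.$$

Since $\nu\ge1/K$, at least $cp$ of the $\lambda_j$ exceed $1/\mu$, outside an event of probability $e^{-cp}$. Since $\Sigma\succeq I/K$, at least $cp$ of the $\rho_i$ then exceed $1/(K\mu)$. A chi-square lower tail bound gives $Q_0(w)>cp/(p+\mu)$ outside a further event of probability $e^{-cp}$. By Lemma 1,
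$$\Pi\{Q_0(u)\le cp/(p+\mu)\}\le16p\,e^{-cp}.$$
For every real $x$ we have $Q(xu-u^0)\ge1-(u^T\Sigma u^0)^2=Q_0(u)$. Hence $\|\beta-\beta^0\|_\Sigma^2\ge\sigma_0^2\theta_0Q_0(u)$, and (12) finishes the proof. ∎

### Proof of Corollary 1

If $\mu\le n^{4/3}$, apply Theorem 4(ii) with $\theta_0$ equal to a small constant.

If $\mu>n^{4/3}$, take $\theta_0=c_1n^{-1/3}$ with $c_1$ small. In case (a), Theorem 4(i) applies because $\|u^0\|_1\ge1$. In case (b), $\Sigma\succeq r_0\mathbf 1\mathbf 1^T$ gives $\rho\ge r_0\operatorname{tr}\Lambda$. The ratio $\lambda_1/\operatorname{tr}\Lambda$ has the $\text{Beta}\{\nu,(p-1)\nu\}$ law. Hence $g=\rho/\lambda_1-1\ge1$ outside an event of probability $e^{-cp}$, and (12) and (13) apply with $\gamma=1/4$. In both cases, $\Pi(u\in F_\gamma\mid Y)\to0$ for some $\gamma$ bounded away from zero.

Suppose now that $\|\beta-\beta^0\|_\Sigma\le c_2\sigma_0\sqrt{\theta_0}$, and write $\beta=x\sigma_0\sqrt{\theta_0}\,u$ with $x>0$. Then $|x-1|\le c_2$ and $\|xu-u^0\|_2\le\sqrt K\,c_2$. The nonzero entries of $u^0$ are at least $1/K$ in size, so $u\in F_\gamma$ when $c_2$ is small. This proves the lower bound.

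The upper bound is Theorem 2 with $\mu=n^{4/3}$, since $J(u^0)\le\|u^0\|_1\le\sqrt{qK}\le K$. ∎
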